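# THE EXACT POWER OF UNIFORM RANDOM POINTS FOR MULTIVARIATE APPROXIMATION IN KOROBOV SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study $L_2$-approximation in the randomized setting for algorithms that sample a function at $n$ independent and uniformly distributed points. For weighted Korobov spaces, such points are known to give the same order of convergence as $n$ optimal linear functionals in the worst case setting. We determine the asymptotic constant.

Let $\alpha>1$ be the smoothness parameter, and suppose that some group of at least two variables has positive weight. We prove that the ratio of the two squared minimal errors tends to $(\alpha+1)(\alpha/(\alpha+2))^\alpha$. The lower bound holds for all algorithms that use such points, including non-linear ones, and it is attained by linear algorithms. The constant is smaller than one for $1<\alpha\le4$. The formula fails for univariate functions, at least for even $\alpha\ge8$.

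We also allow the number of variables to grow. The squared minimal error for uniform points, divided by the squared initial error, equals an explicit function of the eigenvalues up to an additive term. This term tends to zero with $n$, uniformly over all dimensions, all weights and all $\alpha>1$.

## 1. INTRODUCTION

Functions of many variables are usually accessible only through their values, while the best approximation algorithms use general linear functionals. A basic task of information-based complexity is to measure what is lost by this restriction. We do so here for the simplest random sampling scheme, in which the points are independent and uniformly distributed.

We approximate periodic functions on $[0,1]^d$ from the unit ball of a reproducing kernel Hilbert space and measure the error in $L_2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel. In the *worst case setting*, the smallest error with $n$ linear functionals is $e^{\rm wor}(n)=\sqrt{\lambda_{n+1}}$. In the *randomized setting*, we write $e^{\rm unif}(n)$ for the smallest root mean square error, for the worst function, with $n$ uniform points.

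We first recall what is known. Wasilkowski and Woźniakowski [16] proved that randomized function values have the same exponent of convergence as linear functionals. For weighted Korobov spaces they showed that uniform points suffice. Krieg [8] refined their algorithm and removed the remaining power of $\ln\ln n$. Together with the lower bound of Novak [11], this gives $e^{\rm unif}(n)\asymp e^{\rm wor}(n)$ for each Korobov space.

Bounds for arbitrary eigenvalues were obtained with dependent points in [5, 6]. If $\lambda_n$ behaves like $n^{-2}$ times a power of $\ln n$, then [5, Thm. 1.1] bounds the squared error by about $50\lambda_n$. For deterministic points, the optimal order in Korobov spaces follows from [7]; see also the survey [9]. The asymptotic constant of $e^{\rm wor}(n)$ for mixed smoothness is known [10]. We are not aware of a corresponding result for approximation from function values with $d\ge2$.

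We show exactly how far these bounds can be improved for uniform points. Fix a weighted Korobov space with smoothness parameter $\alpha>1$ in which some group of at least two variables has positive weight. Theorem 2 states that

$$
\lim_{n\to\infty}\left(\frac{e^{\rm unif}(n)}{e^{\rm wor}(n)}\right)^2=c_\alpha:=(\alpha+1)\left(\frac{\alpha}{\alpha+2}\right)^{\alpha}. \tag{1}
$$

The limit depends neither on $d$ nor on the weights. It increases with $\alpha$, and $c_2=3/4$, $c_4=80/81$. Thus, for $1<\alpha\le4$, uniform points in the randomized setting are eventually *strictly better* than optimal linear functionals in the worst case setting. Some interaction between the variables is needed. For $d=1$ and even $\alpha$, the lower limit of the ratio in (1) grows exponentially with $\alpha$; see Example 1.

We derive (1) from Theorem 1, which holds for shift-invariant kernels in any dimension. It compares $e^{\rm unif}(n)^2$ with an explicit number $\Phi_n$ that depends only on the eigenvalues. Its assumptions are that $n$ is large and that the relevant frequencies satisfy few additive relations. Theorem 1 also yields a result for *tractability*. We prove in Theorem 3 that $e^{\rm unif}(n)^2=\Phi_n+o(1)\lambda_1$ as $n\to\infty$, uniformly over all weighted Korobov spaces.

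Several ingredients have predecessors. The weights that define $\Phi_n$ and the Gaussian measure in our lower bound are modeled on Pinsker's theorem for noisy observations [12]. The reduction to an average case goes back to Bakhvalov [1]. The leading term in (7) below is the learning curve formula of kernel regression [2], which was proved in [4, 3] under concentration assumptions on the eigenfunctions. We make no such assumptions. Our algorithm combines the residual correction of [16] with averages over distinct indices, as in the higher order estimators of [13]. The counting in Lemma 2 is related to moment calculations for random Vandermonde matrices [14]. We obtain the lower bound from the same algorithm, by a rank argument.

We do not determine the constant for optimally chosen sample points, and we give no rate of convergence in (1). Both questions are left for future research.

## 2. MULTIVARIATE APPROXIMATION

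Let $\chi_h(x)=e^{2\pi i\,h\cdot x}$ for $h\in\mathbb Z^d$. Let $\beta:\mathbb Z^d\to[0,\infty)$ be even and summable, with infinite support. By $H=H(\beta)$ we denote the space of real periodic functions with the reproducing kernel $\sum_h\beta(h)\chi_h(x-y)$. Its norm is given by

$$
\|f\|_H^2=\sum_h|\hat f(h)|^2/\beta(h),
$$

where $\hat f(h)=0$ whenever $\beta(h)=0$. Fourier series of functions from $H$ converge absolutely. We write $\|\cdot\|_p$ for the norm of $L_p([0,1]^d)$.

**2.1. Deterministic Worst Case Setting.** The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are the positive numbers $\beta(h)$ in non-increasing order. The minimal worst case error with $n$ linear functionals is $e^{\rm wor}(n)=\sqrt{\lambda_{n+1}}$; see [16, Sect. 2.1]. In particular, $\|f\|_2^2\le\lambda_1\|f\|_H^2$, and the initial error is $\sqrt{\lambda_1}$.

**2.2. Randomized Setting.** Let $t_1,\dots,t_n$ be independent and uniformly distributed in $[0,1]^d$. We consider all algorithms

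$$
A(f)=\phi\big(t_1,\dots,t_n,f(t_1),\dots,f(t_n),\omega\big),
$$

where $\phi$ is a measurable mapping into $L_2$ and $\omega$ is an independent random element. We put

$$
e^{\rm ran}(A)=\sup_{\|f\|_H\le1}\big(\mathbb E\|f-A(f)\|_2^2\big)^{1/2},\qquad e^{\rm unif}(n)=\inf_A e^{\rm ran}(A).
$$

We now define $\Phi_n$. For $n\ge1$, let $\mu_n\in(0,\lambda_1)$ be the unique number for which

$$
\ell_n(h):=\Big(1-\sqrt{\mu_n/\beta(h)}\Big)_+\qquad\text{satisfies}\qquad\sum_h\ell_n(h)=n. \tag{2}
$$

Here $\ell_n(h)=0$ if $\beta(h)=0$. For a finitely supported $w:\mathbb Z^d\to\mathbb R$, let $q(w)=n^{-1}\sum_hw(h)^2$. Then $q(\ell_n)<1$, and we set

$$
\Phi_n:=\frac{\mu_n}{1-q(\ell_n)}.
$$

We will often use the identity

$$
\sum_h\ell_n(h)(1-\ell_n(h))=n\,(1-q(\ell_n)). \tag{3}
$$

**Lemma 1.** *We have $\Phi_n\le\sqrt{\mu_n\lambda_1}$ and*

$$
\Phi_n=\min_{w:\,q(w)<1}\ \sup_h\frac{\beta(h)(1-w(h))^2}{1-q(w)}.
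$$

*In particular, $\Phi_n$ is non-increasing in $n$.*

*Proof.* Write $\ell=\ell_n$. Since $1-\ell\ge\sqrt{\mu_n/\lambda_1}$, the first claim follows from (3).

The choice $w=\ell$ gives the value $\Phi_n$. For any other $w$, average $\beta(1-w)^2$ with the probabilities $\ell(1-\ell)/(n(1-q(\ell)))$. On the support of $\ell$ we have $\beta=\mu_n/(1-\ell)^2$. Hence

$$
\sup\beta(1-w)^2\ge\frac{\Phi_n}{n}\sum_h\frac{\ell(1-w)^2}{1-\ell}
=\frac{\Phi_n}{n}\sum_h\Big(\ell-w^2+\frac{(w-\ell)^2}{1-\ell}\Big)\ge\Phi_n(1-q(w)).\qquad\square
$$

## 3. MAIN RESULT

We call $w:\mathbb Z^d\to[0,1)$ *admissible* if it is even and finitely supported, and $\sum_hw(h)\le n$. Then $q(w)\le\max w<1$. The additive relations among its frequencies are measured by

$$
\theta(w):=\frac1{n^2}\max_{g\in\mathbb Z^d}\sum_{a+b+c=g}w(a)w(b)w(c).
$$

For admissible $w$, let $D_w=\sum_hw(h)\chi_h$ and define the operators

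$$
Mf=\sum_hw(h)\hat f(h)\chi_h,\qquad S_tf=f(t)\,D_w(\cdot-t),\qquad V_t=M-S_t.
$$

Let $(n)_j=n(n-1)\cdots(n-j+1)$. For $1\le k\le n$, consider the algorithm

$$
A_{n,k,w}:=\sum_{j=1}^k\frac1{(n)_j}\sum_{i_1,\dots,i_j}V_{t_{i_j}}\cdots V_{t_{i_2}}S_{t_{i_1}}. \tag{4}
$$

Here and below, the inner sum is over *distinct* indices from $\{1,\dots,n\}$. The operators $V_t$ in (4) act only on known trigonometric polynomials. Thus $A_{n,k,w}$ is a real linear algorithm that uses only $f(t_1),\dots,f(t_n)$.

Let $B=I-A_{n,k,w}$, and let $B(h,g)$ be the $h$th Fourier coefficient of $B\chi_g$. We use the same notation for other operators.

**Lemma 2.** *Let $w$ be admissible, $q=q(w)$, and*

$$
\eta:=q^{k-1}+\sum_{j=1}^k\Big(\frac{n^j}{(n)_j}\big(1+j!\,\theta(w)\big)-1\Big). \tag{5}
$$

*There are numbers $R(h,g)\ge0$ with $\sum_hR(h,g)\le\eta$ for every $g$, such that*

$$
\mathbb E|B(h,g)|^2\le(1-w(g))^2\Big(\delta_{h,g}+\frac{w(h)^2}{n(1-q)}\Big)+w(h)R(h,g). \tag{6}
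$$

*Moreover,*

$$
e^{\rm ran}(A_{n,k,w})^2\le\sup_g\frac{\beta(g)(1-w(g))^2}{1-q}+\eta\lambda_1. \tag{7}
$$

*Proof.* Let $U_0=I$ and $U_j=(n)_j^{-1}\sum V_{t_{i_j}}\cdots V_{t_{i_1}}$. Substituting $S_t=M-V_t$ in (4) gives $A_{n,k,w}=\sum_{j=1}^k(U_{j-1}M-U_j)$. Therefore

$$
B(h,g)=(1-w(g))\sum_{j=0}^{k-1}U_j(h,g)+U_k(h,g). \tag{8}
$$

We have $V_t\chi_g=-\sum_{h\ne g}w(h)\chi_{g-h}(t)\chi_h$. Hence, for $j\ge1$,

$$
U_j(h,g)=\frac{(-1)^j}{(n)_j}\sum_{i_1,\dots,i_j}\ \sum_{\rm paths}\ \prod_{r=1}^jw(h_r)\,\chi_{h_{r-1}-h_r}(t_{i_r}),
$$

where a path is a sequence $g=h_0,h_1,\dots,h_j=h$ with non-zero increments. Each product is a multiple of a character in $(t_1,\dots,t_n)$ that depends on exactly $j$ of the points. So the terms in (8) are mutually orthogonal.

Two products give the same character exactly when one permutation $\pi$ of $\{1,\dots,j\}$ rearranges both the indices and the increments. Put

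$$
h_r^\pi=g+\sum_{p\le r}(h_{\pi(p)}-h_{\pi(p)-1}).
$$

Then $h_j^\pi=h$ and

$$
\mathbb E|U_j(h,g)|^2=\frac1{(n)_j}\sum_\pi\sum_{\rm paths}\prod_{r=1}^jw(h_r)\,w(h_r^\pi).
$$

For the identity permutation, the sum over paths is at most $w(h)^2(nq)^{j-1}$.

For any other $\pi$, let $r$ be the first index with $\pi(r)\ne r$, and let $p=\pi(r)$. Then $r<p\le j$ and $h_r^\pi=h_{r-1}+h_p-h_{p-1}$. Since $w\le1$, the product is at most $w(h)$ times

$$
w(h_1)\cdots w(h_j)\,w(h_{r-1}+h_p-h_{p-1}).
$$

Sum the last expression over all $h_1,\dots,h_j$, including the endpoint. Since $w$ is even, summation over $h_{p-1}$ and $h_p$ contributes at most $\theta(w)n^2$. The other variables contribute at most $n^{j-2}$. We conclude that

$$
\mathbb E|U_j(h,g)|^2\le\frac{n^j}{(n)_j}\,w(h)\Big(\frac{w(h)q^{j-1}}n+R_j(h,g)\Big),\qquad\sum_hR_j(h,g)\le j!\,\theta(w),
$$

with $R_j\ge0$. Now (6) follows from (8), because $\sum_{j\ge1}q^{j-1}=1/(1-q)$ and $\sum_hw(h)q^{j-1}/n\le q^{j-1}\le1$.

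Shifting all sample points by $y$ preserves their distribution and multiplies the $L_2$ inner product $\langle B\chi_g,B\chi_{g'}\rangle$ by $\chi_{g-g'}(y)$. Its expectation therefore vanishes for $g\ne g'$, and

$$
\mathbb E\|Bf\|_2^2=\sum_g|\hat f(g)|^2\,\mathbb E\|B\chi_g\|_2^2.
$$

Summing (6) over $h$ gives $\mathbb E\|B\chi_g\|_2^2\le(1-w(g))^2/(1-q)+\eta$. This proves (7). $\square$

For $\delta\in(0,1)$, choose $k$ with $(1-\delta/2)^{k-1}\le\delta^2/8$. Then choose $\theta_0>0$ and $n_0\ge\max(k,1600\,\delta^{-5})$ so that the sum in (5) is at most $\delta^2/8$ for $n\ge n_0$ and $\theta(w)\le\theta_0$. These three numbers depend only on $\delta$, and

$$
\eta\le\delta^2/4\qquad\text{if}\quad n\ge n_0,\quad\theta(w)\le\theta_0,\quad q(w)\le1-\delta/2. \tag{9}
$$

**Theorem 1.** *Let $\delta\in(0,1)$, and let $k,\theta_0,n_0$ be as above. For every $d$, every $\beta$, and every $n\ge n_0$ with $\theta(\ell_n)\le\theta_0$, we have*

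$$
\Phi_n-\delta\lambda_1\le e^{\rm unif}(n)^2\le e^{\rm ran}(A_{n,k,w})^2\le\Phi_n+\delta\lambda_1,
$$

*where $w=(1-\delta/2)\ell_n$.*

*Proof.* Write $\ell=\ell_n$. We begin with the upper bound. With $a=\delta/2$,

$$
1-w=a+(1-a)(1-\ell),\qquad1-q(w)\ge a+(1-a)(1-q(\ell)).
$$

The function $x^2/y$ is convex for $y>0$, and $\beta(1-\ell)^2\le\mu_n$. Hence

$$
\frac{\beta(1-w)^2}{1-q(w)}\le a\lambda_1+(1-a)\Phi_n.
$$

The upper bound follows from (7) and (9).

For the lower bound, we may assume that $\Phi_n>\delta\lambda_1$. Lemma 1 then gives $\sqrt{\mu_n/\lambda_1}>\delta$. Thus $\ell\le1-\delta$ and $q(\ell)\le1-\delta$. Let $\Omega$ be the support of $\ell$, and put

$$
\kappa=\frac{\Phi_n}n,\qquad\tau(h)=\frac{\kappa\,\ell(h)}{1-\ell(h)},\qquad F=\sum_{h\in\Omega}\sqrt{\tau(h)}\,\xi_h\chi_h.
$$

Here $\xi$ is independent of the points and is a standard Gaussian vector in the real space $\{\xi\in\mathbb C^\Omega:\xi_{-h}=\overline{\xi_h}\}$. So $F$ is real and $\mathbb E\,\xi\xi^*=I$.

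By (3), the numbers $\tau/\beta=\ell(1-\ell)/(n(1-q(\ell)))$ sum to one over $\Omega$, and each is at most $1/(4\delta n)$. Therefore

$$
\mathbb E\|F\|_H^2=1,\qquad{\rm Var}\,\|F\|_H^2=2\sum_{h\in\Omega}\frac{\tau(h)^2}{\beta(h)^2}\le\frac1{2\delta n},\qquad\sum_h\tau(h)\le\lambda_1. \tag{10}
$$

For fixed points, the data $F(t_i)$ are the inner products of $\xi$ with the vectors $(\sqrt{\tau(h)}\chi_{-h}(t_i))_{h\in\Omega}$. Let $P$ be the orthogonal projection onto their span. The conditional mean of $\xi$ given the data is $P\xi$. With $p(h)=\mathbb E\,P_{h,h}$, the smallest mean square error for estimating $\hat F(h)$ is thus $\tau(h)(1-p(h))$. Hence every algorithm satisfies

$$
\mathbb E\|F-A(F)\|_2^2\ge\mathcal R:=\sum_{h\in\Omega}\tau(h)(1-p(h)).
$$

Since $P$ has rank at most $n$,

$$
\sum_{h\in\Omega}p(h)\le n=\sum_{h\in\Omega}\ell(h). \tag{11}
$$

We now show that $p$ cannot be much smaller than $\ell$. By (11), it then cannot be much larger. One estimator of $\hat F(h)$ is the $h$th coefficient of $A_{n,k,\ell}(F)$. Apply (6) with $\ell$ in place of $w$, and put $r(h)=\sum_g\tau(g)R(h,g)$. Since $\sum_g\tau(g)(1-\ell(g))^2=\kappa n(1-q(\ell))$, we obtain

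$$
\begin{aligned}
\tau(h)(1-p(h))&\le\sum_g\tau(g)\,\mathbb E|B(h,g)|^2\\
&\le\kappa\ell(h)(1-\ell(h))+\kappa\ell(h)^2+\ell(h)r(h)\\
&=\tau(h)(1-\ell(h))+\ell(h)r(h).
\end{aligned}
$$

As $\tau\ge\kappa\ell$, this yields $\ell(h)-p(h)\le r(h)/\kappa$. By (10), $\sum_hr(h)\le\eta\lambda_1$. So (11) gives

$$
\sum_{h\in\Omega}(p(h)-\ell(h))_+\le\sum_{h\in\Omega}(\ell(h)-p(h))_+\le\eta\lambda_1/\kappa.
$$

Using $\tau\le\kappa/\delta$ and (9), we arrive at

$$
\mathcal R=\kappa n-\sum_{h\in\Omega}\tau(h)(p(h)-\ell(h))\ge\Phi_n-\frac{\eta\lambda_1}\delta\ge\Phi_n-\frac{\delta\lambda_1}4.
$$

It remains to pass to the unit ball of $H$, which is closed and convex in $L_2$. Projecting the output of $A$ onto it does not increase $e^{\rm ran}(A)$. We may therefore assume that $\|A(f)\|_2\le\sqrt{\lambda_1}$ for all $f$.

Let $F'=F/\sqrt{1+\delta/2}$. By (10) and Chebyshev's inequality, the event $\|F'\|_H>1$ has probability at most $2/(\delta^3n)$. On this event, $\|F'-A(F')\|_2^2\le4\lambda_1\|F'\|_H^2$. Since $\mathbb E\|F'\|_H^4\le3$, the Cauchy–Schwarz inequality gives

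$$
\frac{\mathcal R}{1+\delta/2}\le\mathbb E\|F'-A(F')\|_2^2\le e^{\rm ran}(A)^2+4\lambda_1\sqrt{\frac6{\delta^3n}}\le e^{\rm ran}(A)^2+\frac{\delta\lambda_1}4.
$$

The left side is at least $\mathcal R-\delta\lambda_1/2$, because $\mathcal R\le\lambda_1$. Hence $e^{\rm ran}(A)^2\ge\Phi_n-\delta\lambda_1$. $\square$

## 4. APPLICATION TO WEIGHTED KOROBOV SPACES

Let $\alpha>1$, and let $\gamma_u\ge0$ for $u\subseteq\{1,\dots,d\}$, with $\gamma_u>0$ for some non-empty $u$. As in [16, Sect. 5], the weighted Korobov space is $H(\beta)$ with

$$
\beta(h)=\gamma_{u_h}\prod_{j\in u_h}|h_j|^{-\alpha},\qquad u_h=\{j:h_j\ne0\}.
$$

Let $\Gamma_u(T)=\{h:u_h=u,\ \prod_{j\in u}|h_j|\le T\}$. For $|u|=s\ge1$, the classical divisor count states that

$$
|\Gamma_u(T)|\sim\frac{2^s}{(s-1)!}\,T(\ln T)^{s-1}\qquad\text{as }T\to\infty. \tag{12}
$$

We call a set *hyperbolic* if it has the form $\bigcup_u\Gamma_u(T_u)$ with $0\le T_u<\infty$. For $t>0$, the sets $\{\beta\ge t\}$ and $\{\beta>t\}$ are hyperbolic.

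To verify the assumption of Theorem 1, we use the *additive energy* of a finite set $X\subset\mathbb Z^d$,

$$
\mathcal E(X)=|\{(a,b,c)\in X^3:a+b-c\in X\}|=\|D_X\|_4^4,\qquad D_X=\sum_{h\in X}\chi_h.
$$

Clearly, $\mathcal E(X)\le|X|^3$.

**Lemma 3.** *For fixed $|u|=s\ge2$, we have $\mathcal E(\Gamma_u(T))=o(|\Gamma_u(T)|^3)$ as $T\to\infty$.*

*Proof.* Let $a,b,c$ be independent and uniform in $\Gamma_u(T)$, and fix $K>2^s$. Take $j\in u$ and $y>0$. Summing the estimate (12) for $s-1$ variables over $h_j$ shows that $O(T(\ln T)^{s-2})$ elements of $\Gamma_u(T)$ have $y\le|h_j|\le K^4y$, uniformly in $y$. So, with probability $1-o(1)$, any two of $|a_j|,|b_j|,|c_j|$ differ by a factor larger than $K^2$, for every $j\in u$. Again by (12), both $\prod_{j\in u}|a_j|$ and $\prod_{j\in u}|b_j|$ exceed $T/K$ with probability at least $1-2/K-o(1)$.

Suppose that both events occur. Then $|b_j|>K^2|a_j|$ for some $j$, since otherwise $\prod|b_j|<T/K^{2s}$. Also, $|a_j+b_j-c_j|\ge\frac12\max(|a_j|,|b_j|,|c_j|)$ for all $j\in u$. Hence

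$$
\prod_{j\in u}|a_j+b_j-c_j|\ge2^{-s}K^2\prod_{j\in u}|a_j|>T.
$$

Thus $a+b-c\in\Gamma_u(T)$ has probability at most $2/K+o(1)$, and $K$ can be arbitrarily large. $\square$

The next lemma is uniform in $d$. Its proof uses two standard results; see [15, Sects. 2.5 and 5.2].

- *The Balog–Szemerédi–Gowers theorem.* If $\mathcal E(X)\ge\zeta|X|^3$, then there is $X'\subseteq X$ with $|X'|\ge c|X|$ and $|X'+X'|\le|X'|/c$, where $c>0$ depends only on $\zeta$.
- *Freiman's lemma.* A finite set $X'\subset\mathbb R^d$ of affine dimension $r$ satisfies $|X'+X'|\ge(r+1)|X'|-r(r+1)/2$.

Since $|X'|>r$, the last bound is at least $(r+1)|X'|/2$.

**Lemma 4.** *For every $\theta_0>0$ there is $\nu>0$, independent of $d$, with the following property. Let $w$ be admissible, and let $\{w>t\}$ be hyperbolic for all $t>0$. Suppose that the support of $w$ has at most $b$ points on each coordinate axis, where $1\le b\le\nu n$. Then $\theta(w)\le\theta_0$.*

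*Proof.* Fix $\zeta\in(0,1)$. All constants below depend only on $\zeta$. Let $X$ be a hyperbolic set with $m$ elements, at most $b$ of them on each axis. We claim that

$$
\mathcal E(X)>\zeta m^3\qquad\text{implies}\qquad m\le Cb. \tag{13}
$$

The two results above give $X'\subseteq X$ with $|X'|\ge cm$ and $|X'+X'|\le m/c$, contained in a linear subspace $Y$ of dimension $v\le2/c$.

The set $X$ is a union of orbits under sign changes of the coordinates. The orbit of $h$ has $2^{|u_h|}$ points. At most $2^v$ of them lie in $Y$, since the points of $Y$ are determined by $v$ suitable coordinates. Choose $s_0$ with $2^{2/c-s_0}\le c/2$. Then

$$
X''=\{h\in X':|u_h|\le s_0\}
$$

has at least $cm/2$ elements. Its span has a basis of at most $v$ elements of $X''$. Hence all elements of $X''$ are supported in one set $J$ of at most $2s_0/c$ coordinates.

By the Cauchy–Schwarz inequality, $\mathcal E(X'')\ge|X''|^4/|X''+X''|\ge c_1m^3$. The energy increases with the set, and $X''\subseteq\bigcup_{u\subseteq J}\Gamma_u(T_u)$. The triangle inequality in $L_4$ therefore gives $u\subseteq J$ such that

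$$
|\Gamma_u(T_u)|^3\ge\mathcal E(\Gamma_u(T_u))\ge c_2m^3\ge c_2|\Gamma_u(T_u)|^3.
$$

If $|u|\le1$, then $|\Gamma_u(T_u)|\le b$. If $2\le|u|\le2s_0/c$, then Lemma 3 bounds $|\Gamma_u(T_u)|$ by a constant. In both cases (13) follows.

Since $\|D_X\|_3^3\le(|X|\,\mathcal E(X))^{1/2}$, we conclude from (13) that

$$
\|D_X\|_3\le\zeta^{1/6}|X|^{2/3}+(Cb)^{2/3}.
$$

Now put $X_t=\{w>t\}$. Then $D_w=\int_0^1D_{X_t}\,dt$ and $\int_0^1|X_t|\,dt\le n$. The sums that define $\theta(w)$ are Fourier coefficients of $D_w^3$. Hence, by the inequalities of Minkowski and Jensen,

$$
\theta(w)^{1/3}\le n^{-2/3}\|D_w\|_3\le\zeta^{1/6}+(C\nu)^{2/3}.
$$

It suffices to choose first $\zeta$ and then $\nu$ small enough. $\square$

We also need the following consequence of [8, Thm. 2 and Rem. 1]. If $\lambda_{2m}\asymp\lambda_m$, then there are linear algorithms $A^0_m$ on $H(\beta)$ that use at most $m$ independent uniform points and satisfy

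$$
e^{\rm ran}(A_m^0)^2\le C_0\lambda_m, \tag{14}
$$

with $C_0$ independent of $m$.

**Theorem 2.** *Fix $d$, $\alpha>1$ and weights such that $\gamma_u>0$ for some $u$ with $|u|\ge2$. Then*

$$
\lim_{n\to\infty}\frac{e^{\rm unif}(n)^2}{\lambda_{n+1}}=c_\alpha=(\alpha+1)\Big(\frac\alpha{\alpha+2}\Big)^\alpha.
$$

*The limit is attained by a sequence of linear algorithms.*

*Proof.* Let $s=\max\{|u|:\gamma_u>0\}\ge2$. From (12) we obtain

$$
\lambda_n\sim\Big(\frac{2^s}{(s-1)!}\sum_{|u|=s}\gamma_u^{1/\alpha}\Big)^\alpha\,\frac{(\ln n)^{\alpha(s-1)}}{n^\alpha}. \tag{15}
$$

In particular, $\lambda_{n+1}\sim\lambda_n$ and $\lambda_{\lceil xn\rceil}/\lambda_n\to x^{-\alpha}$ for every $x>0$.

Fix $L>1$ and consider $H'=H(\beta')$ with $\beta'=\min(\beta,L\lambda_n)$. Primes will refer to this space. For $i=1,2$ and $y>0$, dominated convergence gives

$$
\frac1n\sum_j\Big(1-\sqrt{y^{-\alpha}\lambda_n/\lambda_j'}\Big)_+^i\ \longrightarrow\ J_i(L,y):=\int_0^\infty\Big(1-\Big(\frac{\max(x,L^{-1/\alpha})}y\Big)^{\alpha/2}\Big)_+^i\,dx.
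$$

The function $J_1(L,\cdot)$ is continuous, unbounded, and strictly increasing where it is positive. Let $y_L$ solve $J_1(L,y_L)=1$. By monotonicity in $y$, we have $\mu_n'/\lambda_n\to y_L^{-\alpha}$ and $q(\ell_n')\to J_2(L,y_L)<1$. Thus

$$
\frac{\Phi_n'}{\lambda_n}\to c(L):=\frac{y_L^{-\alpha}}{1-J_2(L,y_L)}.
$$

As $L\to\infty$, locally uniformly in $y$,

$$
J_1(L,y)\to\frac{\alpha y}{\alpha+2},\qquad J_2(L,y)\to\frac{\alpha^2y}{(\alpha+1)(\alpha+2)}.
$$

Hence $y_L\to(\alpha+2)/\alpha$ and $c(L)\to c_\alpha$.

Keep $L$ fixed. The level sets of $\ell_n'$ are hyperbolic. Its support has $O(\lambda_n^{-1/\alpha})$ points on each axis, and this is $o(n)$ by (15), because $s\ge2$. So $\theta(\ell_n')\to0$ by Lemma 4. Since $\lambda_1'\le L\lambda_n$, Theorem 1 shows that the squared minimal error in $H'$ is $(c(L)+o(1))\lambda_n$. It also provides linear algorithms $A_n'$ with this asymptotic error.

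The unit ball of $H'$ is contained in that of $H$. Letting $L\to\infty$ gives

$$
\liminf_{n\to\infty}e^{\rm unif}(n)^2/\lambda_n\ge c_\alpha.
$$

For the upper bound, fix $a>0$ and let $m=\lceil an\rceil$. Let $Q$ be the Fourier projection onto $\{\beta>L\lambda_n\}$. For $\|f\|_H\le1$, put $g=f-QA_m^0(f)$. By (14),

$$
\mathbb E\|g\|_{H'}^2\le\frac{\mathbb E\|f-A_m^0(f)\|_2^2}{L\lambda_n}+\|f\|_H^2\le1+\frac{C_0a^{-\alpha}}L+o(1).
$$

Approximate $f$ by $QA_m^0(f)+A_n'(g)$, where $A_n'$ uses $n$ new points. This is a linear algorithm with at most $n+m$ uniform points. By independence, its mean square error is at most $(c(L)+o(1))\lambda_n\,\mathbb E\|g\|_{H'}^2$. Using (15), we get

$$
\limsup_{n\to\infty}\frac{e^{\rm unif}(n)^2}{\lambda_n}\le(1+a)^\alpha\,c(L)\Big(1+\frac{C_0a^{-\alpha}}L\Big).
$$

Let $L\to\infty$ and then $a\to0$. A diagonal choice of the parameters gives linear algorithms that attain the limit. $\square$

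*Remark 1.* The inequality $\ln(1+x)\le x/\sqrt{1+x}$ shows that the derivative of $\ln c_\alpha$ is positive for $\alpha\ge1$. Hence $c_\alpha\le80/81$ for $1<\alpha\le4$.

Randomized *linear* information remains stronger. Following [11], let $\sum_j(1-\varepsilon^2/\lambda_j)_+=n$, and evaluate a random set of $n$ coefficients in the eigenbasis that contains the $j$th one with probability $(1-\varepsilon^2/\lambda_j)_+$. The squared error is $\varepsilon^2\sim(\alpha/(\alpha+1))^\alpha\lambda_n$. By Bernoulli's inequality, $c_\alpha$ exceeds this constant by a factor of at least $2(\alpha+1)/(\alpha+2)>4/3$.

The assumption on the weights in Theorem 2 cannot be omitted.

**Example 1.** Let $d=1$, $\gamma_\emptyset=\gamma_{\{1\}}=1$ and $\alpha=2r$ with $r\in\mathbb N$. Then $\lambda_n\sim(2/n)^\alpha$ and $\|f\|_H^2=\hat f(0)^2+(2\pi)^{-\alpha}\|f^{(r)}\|_2^2$. Take

$$
f(x)=\big(1-(x-\tfrac12)^2/a^2\big)_+^r\qquad\text{with}\quad a=r/n.
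$$

Bernoulli's inequality and Rodrigues' formula for the Legendre polynomials give

$$
\|f\|_2^2\ge\frac{4a}{3\sqrt\alpha},\qquad\|f\|_H^2\sim\frac{2\cdot4^r(r!)^2}{(\alpha+1)(2\pi)^\alpha}\,a^{1-\alpha}.
$$

With probability $e^{-\alpha}+o(1)$, no sample point lies in the support of $f$, and then $f$ and $-f$ give the same data. Hence $e^{\rm unif}(n)^2\ge(e^{-\alpha}+o(1))\|f\|_2^2/\|f\|_H^2$. Using $r!\le e\sqrt r\,(r/e)^r$, we obtain

$$
\liminf_{n\to\infty}\frac{e^{\rm unif}(n)^2}{\lambda_{n+1}}\ge\frac{(\pi/2)^\alpha}{6\sqrt\alpha}.
$$

For every even $\alpha\ge8$ this is larger than $0.17(\alpha+1)$, which is an upper bound on $c_\alpha$.

## 5. TRACTABILITY

We now let $d$ vary and allow the weights $\gamma_u=\gamma_{d,u}$ to depend on $d$. As usual in tractability studies, errors are compared with the initial error $\sqrt{\lambda_1}$. On this scale, no interaction between the variables needs to be assumed.

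**Theorem 3.** *For every $\delta\in(0,1)$ there is $n_1$ such that*

$$
|e^{\rm unif}(n)^2-\Phi_n|\le2\delta\lambda_1\qquad\text{for all }n\ge n_1
$$

*in every weighted Korobov space. The number $n_1$ does not depend on $d$, on $\alpha>1$, or on the weights.*

*Proof.* Since $\gamma_{\{j\}}\le\lambda_1$ and $\alpha>1$, the set $\{\beta>\delta^2\lambda_1\}$ has at most $3\delta^{-2}$ points on each axis. Take $k,\theta_0,n_0$ from Theorem 1 and $\nu$ from Lemma 4. Let $n\ge n_1:=\max(n_0,\lceil3\delta^{-2}/\nu\rceil)$.

If $\mu_n\ge\delta^2\lambda_1$, then $\theta(\ell_n)\le\theta_0$ by Lemma 4, and Theorem 1 applies.

If $\mu_n<\delta^2\lambda_1$, then $\Phi_n\le\delta\lambda_1$ by Lemma 1. Take $w=(1-\delta\sqrt{\lambda_1/\beta})_+\le\ell_n$. This function is admissible, $q(w)\le1-\delta$, and $\theta(w)\le\theta_0$ by Lemma 4. Now (7) and (9) give $e^{\rm unif}(n)^2\le(\delta+\delta^2/4)\lambda_1$. So both $\Phi_n$ and $e^{\rm unif}(n)^2$ lie in $[0,2\delta\lambda_1]$. $\square$

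For $\varepsilon\in(0,1)$, let $n^{\rm unif}(\varepsilon,d)$, $n^{\rm wor}(\varepsilon,d)$ and $N(\varepsilon,d)$ be the smallest $n\ge1$ for which $e^{\rm unif}(n)^2$, $\lambda_{n+1}$ and $\Phi_n$, respectively, are at most $\varepsilon^2\lambda_1$. The number $N(\varepsilon,d)$ is determined by the eigenvalues.

**Corollary 1.** *Consider approximation in weighted Korobov spaces.*

(i) *For $0<\varepsilon'<\varepsilon<\varepsilon''<1$ there is $n_1$, depending only on these three numbers, such that*

$$
N(\varepsilon'',d)-n_1\le n^{\rm unif}(\varepsilon,d)\le N(\varepsilon',d)+n_1.
$$

(ii) *For a fixed space that satisfies the assumptions of Theorem 2,*

$$
\lim_{\varepsilon\to0}\frac{n^{\rm unif}(\varepsilon,d)}{n^{\rm wor}(\varepsilon,d)}=\frac\alpha{\alpha+2}\,(\alpha+1)^{1/\alpha}.
$$

*Proof.* For (i), apply Theorem 3 with $2\delta=\min(\varepsilon^2-\varepsilon'^2,\ \varepsilon''^2-\varepsilon^2)$, and use that $e^{\rm unif}(n)$ and $\Phi_n$ are non-increasing. Part (ii) follows from Theorem 2 and (15). $\square$

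The limit in (ii) equals $\sqrt3/2$ for $\alpha=2$. Numerically, its largest value over all $\alpha>1$ is about $1.062$.

We close with a case in which Theorem 3 gives exact asymptotics in $d$.

**Example 2.** Let all weights be one, fix $\alpha>1$, and put $\sigma=2^{-\alpha/2}$. The two largest eigenvalues are $1$ and $\sigma^2$, with multiplicities $3^d$ and $2d\,3^{d-1}$. Let $d\to\infty$ and $n/3^d\to x>0$.

If $x\le1-\sigma$, then (2) gives $\mu_n\to(1-x)^2$ and $q(\ell_n)\to x$. So $\Phi_n\to1-x$. If $x>1-\sigma$, then $\ell_n=O(1/d)$ on the second eigenspace. Hence $\mu_n\to\sigma^2$ and $q(\ell_n)\to(1-\sigma)^2/x$.

The limit of $\Phi_n$ is a continuous and strictly decreasing function of $x$. Theorem 3 therefore yields

$$
\lim_{d\to\infty}\frac{n^{\rm unif}(\varepsilon,d)}{3^d}=
\begin{cases}
1-\varepsilon^2&\text{if }\sqrt\sigma\le\varepsilon<1,\\[1ex]
\dfrac{(1-\sigma)^2}{1-\sigma^2/\varepsilon^2}&\text{if }\sigma<\varepsilon\le\sqrt\sigma.
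\end{cases}
$$

In the same range of $\varepsilon$ we have $n^{\rm wor}(\varepsilon,d)=3^d$.

## REFERENCES

[1] N. S. Bakhvalov, On approximate calculation of integrals, *Vestnik MGU, Ser. Mat. Mekh. Astron. Fiz. Him.* **4** (1959), 3–18.

[2] B. Bordelon, A. Canatar and C. Pehlevan, Spectrum dependent learning curves in kernel regression and wide neural networks, *Proc. ICML*, 2020.

[3] T. Misiakiewicz and B. Saeed, A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator, arXiv:2403.08938.

[4] C. Cheng and A. Montanari, Dimension free ridge regression, *Ann. Statist.* **52** (2024).

[5] M. Dolbeault and M. A. Chkifa, Randomized least-squares with minimal oversampling and interpolation in general spaces, arXiv:2306.07435.

[6] A. Cohen and M. Dolbeault, Optimal pointwise sampling for $L^2$ approximation, *J. Complexity* **68** (2022), 101602.

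[7] M. Dolbeault, D. Krieg and M. Ullrich, A sharp upper bound for sampling numbers in $L_2$, *Appl. Comput. Harmon. Anal.* **63** (2023), 113–134.

[8] D. Krieg, Optimal Monte Carlo methods for $L^2$-approximation, *Constr. Approx.* **49** (2019), 385–403; arXiv:1705.04567.

[9] D. Krieg and M. Ullrich, Approximation of functions: optimal sampling and complexity, arXiv:2602.02066.

[10] T. Kühn, W. Sickel and T. Ullrich, Approximation of mixed order Sobolev functions on the $d$-torus: asymptotics, preasymptotics, and $d$-dependence, *Constr. Approx.* **42** (2015), 353–398.

[11] E. Novak, Optimal linear randomized methods for linear operators in Hilbert spaces, *J. Complexity* **8** (1992), 22–36.

[12] M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, *Problems Inform. Transmission* **16** (1980), 120–133.

[13] J. Robins, L. Li, E. Tchetgen and A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, *IMS Collections* **2** (2008), 335–421.

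[14] Ø. Ryan and M. Debbah, Asymptotic behavior of random Vandermonde matrices with entries on the unit circle, *IEEE Trans. Inform. Theory* **55** (2009), 3115–3147.

[15] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge Univ. Press, Cambridge, 2006.

[16] G. W. Wasilkowski and H. Woźniakowski, The power of standard information for multivariate approximation in the randomized setting, *Math. Comp.* **76** (2007), 965–988.
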